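# The Detection Boundary for Kernel ANOVA with an Unknown and Irregular Base Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel estimates of density functionals have been proposed as a way to compare populations without knowing their base density. We determine, up to constant factors, how small a difference in location can be detected in this setting. There are $K\ge2$ samples of equal size $m\ge3$ from shifts of an unknown bounded density $f$. The norm $\|f(\cdot+t)-f\|_2$ is assumed to have exact order $\omega(t)$, where $\omega$ is any modulus of continuity that shrinks at least like a power from one scale to the next. Separation is the length of the shortest interval containing three quarters of the locations. We give an explicit minimax separation rate, valid uniformly in $K$ and $m$. It is attained by a kernel test with data-driven bandwidths, which does not use $\omega$ and keeps its level in finite samples under every distribution. For $\omega(t)=t^s$ and fixed $m$, the classical rate $K^{-1/4}$ is replaced by $K^{-1/(4s)}$, $K^{-(5-2s)/(8s+4)}$ or $K^{-3/(8s+2)}$, according as $s\ge1/2$, $1/4<s<1/2$ or $s<1/4$.

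## 1. Introduction

Consider $K$ populations with densities $f(x-\mu_1),\dots,f(x-\mu_K)$, where the base density $f$ is unknown. We observe $m$ values from each, all independent, and wish to test

$$H_0:\ \mu_1=\cdots=\mu_K. \tag{1}$$

Building on Ahmad [1], Chen [2] tested (1) by comparing kernel estimates of $\int xf^2$ across populations, a procedure called kernel-based ANOVA. Chen [3] then derived the bandwidth that minimizes the asymptotic mean square error for $\int\gamma f^2$, with the aim of improving that test. Behind this work lies a more basic question. How small a difference can any test detect when $f$ is unknown, and which bandwidths detect it?

For regular densities much is known. When the Fisher information is finite, two locations can be compared as efficiently as if $f$ were given; see Stein [4], van Eeden [5] and Beran [6]. Boos and Brownie [7] and Akritas and Arnold [8] studied rank tests and $F$ tests as $K\to\infty$. For normal errors the smallest detectable differences have order $K^{-1/4}m^{-1/2}$ [9].

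Irregular densities, such as the generalized Pareto density used in [3], carry more information about location [10]. Recent work asks whether this information can be used when $f$ is unknown, and treats the centre of one symmetric sample. Kao et al. [11], Compton and Valiant [12] and Wang and Gao [13] obtain faster than root-$n$ rates under structural assumptions such as log-concavity. Compton and Valiant also show that a polynomial loss is unavoidable over symmetric unimodal densities. In a related Gaussian model, Koike [14] found the rate $n^{-3/4}$ for the lag between two noisy Brownian motions. This agrees with our result for $K=2$ and $s=1/2$. We know of no previous determination of the detection boundary for (1) with an unknown irregular density and arbitrary $K$.

This paper gives that boundary, with no logarithmic gap, over classes of bounded densities with a prescribed $L^2$ modulus. No symmetry, shape or tail condition is imposed. The main difficulty is the lower bound. Both hypotheses are infinite-dimensional, and the data detect fine structure in $f$ that they cannot estimate. We compare the two mixtures directly, along a diffusion of the locations.

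Several ingredients are borrowed. Weighting frequencies by their signal-to-noise ratio is the idea of generalized cross-correlation [15]. Studentized products of statistics from split samples appear in [16], and the analysis of permutation tests by two moments appears in [17]. Random bump priors for quadratic functionals go back to Bickel and Ritov [18], and our integration by parts is of the kind used in Stein's method [19]. A similar trade-off between a test sample and a reference sample occurs in likelihood-free testing [20].

Section 2.1 states the lower bound, Section 2.2 constructs the test, and Section 2.3 gives explicit rates. Examples follow in Section 3. All proofs are in the appendices.

## 2. Main Results

### 2.1. The Detection Boundary

Fix $\epsilon\in(0,1/2]$. A *modulus* is a function $\omega:(0,1]\to(0,1]$ with $\omega(1)=1$ such that $\omega(t)/t$ is nonincreasing and $\omega(t)/t^\epsilon$ is nondecreasing. Write $\Delta_tf=f(\cdot+t)-f$. Let $\mathcal F(\omega,L)$ be the set of densities on $\mathbb R$ with

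$$f\le L,\qquad L^{-1}\omega(t)\le\|\Delta_tf\|_2\le L\,\omega(t)\quad(0<t\le1). \tag{2}$$

The *spread* $\operatorname{sp}(\mu)$ of $\mu\in\mathbb R^K$ is the length of the shortest closed interval containing at least $3K/4$ of the $\mu_k$. For $K=2$ it is $|\mu_1-\mu_2|$. The alternative is

$$H_1(\rho):\quad f\in\mathcal F(\omega,L),\quad \operatorname{sp}(\mu)\ge\rho .$$

Put $N=Km$, and let $h$ solve $Nh\,\omega(h)^2=1$. This is the usual bandwidth for estimating $f$ from $N$ observations. Define

$$d_N(t)=\begin{cases}\omega(t)^2,&h\le t\le1,\\[4pt] t^2\left\{\dfrac{\omega(h)^2}{h^2}+N\displaystyle\int_t^h\frac{\omega(x)^4}{x^2}\,dx\right\},&0<t<h,\end{cases}\qquad \Gamma(t)=m\sqrt K\,d_N(t). \tag{3}$$

**Theorem 1.** *There are $L_0$ and $C$, depending only on $\epsilon$, such that the following holds for every modulus $\omega$, all $L\ge L_0$, $K\ge2$, $m\ge3$ and $0<\rho\le1$. If a test $\Psi$ has level $\alpha$ under $H_0$ for all $f\in\mathcal F(\omega,L)$, then*

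$$\inf_{H_1(\rho)}E\Psi\le\alpha+C\left\{\Gamma(\rho)^{1/4}+N^{-1/3}\right\}.$$

The proof is in Appendix B.

### 2.2. A Kernel Test with Plug-In Bandwidths

Let $n=\lfloor m/3\rfloor$ and $N_0=Kn$. Form three disjoint parts $\mathcal P_0,\mathcal P_1,\mathcal P_2$ of the data, each with $n$ observations from every population. We index observations by $z$ and write $k(z)$ for the population of $X_z$.

For a bounded odd function $\psi$ and $r=1,2$, give each $z\in\mathcal P_r$ the score

$$R_z=\frac1{N_0}\sum_{z'\in\mathcal P_r}\psi(X_z-X_{z'}).$$

Let $S^{(r)}\in\mathbb R^K$ be the vector of average scores of the $K$ populations in $\mathcal P_r$. With $0/0=0$, set

$$T(\psi)=\frac{\sqrt n\,\langle S^{(1)},S^{(2)}\rangle}{|S^{(1)}|\,\hat v^{1/2}},\qquad \hat v=\frac1{N_0-1}\sum_{z\in\mathcal P_2}R_z^2. \tag{4}$$

For $\psi=\operatorname{sign}$ this is a split-sample analogue of the Kruskal–Wallis statistic. The other kernels are chosen from $\mathcal P_0$. Let $B_0=[-1,1]$, let $B_j=\{2^{j-1}<|\xi|\le2^j\}$ for $j\ge1$, and put $b_j=8^j/N$.

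*Step 1.* Compute

$$\tilde a_j=\frac1{N_0(N_0-1)}\sum_{z\ne z'\in\mathcal P_0}\int_{B_j}\xi^2\cos\{\xi(X_z-X_{z'})\}\,d\xi,$$

and put $\hat a_j=\max(\tilde a_j,0)$ and $\hat w_j=\hat a_j/(\hat a_j+b_j)$.

*Step 2.* For $J\ge0$ define

$$\psi_J(x)=\sum_{j\le J}\hat w_j\int_{B_j}\xi\sin(\xi x)\,d\xi,\qquad \hat\Gamma_J=m\sqrt K\,4^{-J}\sum_{j\le J}\hat w_j\hat a_j .$$

For $i\ge1$ let $\hat J_i=\min\{J:\hat\Gamma_J<4^i\}$. Omit any $i$ for which this set is empty.

*Step 3.* Reject $H_0$ if $T(\operatorname{sign})>(2/\alpha)^{1/2}$, or if $T(\psi_{\hat J_i})>(2^{i+1}/\alpha)^{1/2}$ for some $i\ge1$.

Since $T^2\le N_0$, only finitely many $i$ matter. The sum $\sum_{j\le J}\tilde a_j$ is $-2\pi$ times the pilot estimate of $\int f''f$ in [3], computed with the sinc kernel and bandwidth $2^{-J}$.

**Theorem 2.** *Let $K\ge2$, $m\ge3$ and $0<\alpha<1$. The test above has level $\alpha$ whenever all observations are independent and identically distributed. For every modulus $\omega$ and $0<\rho\le1$,*

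$$\sup_{H_1(\rho)}P(H_0\text{ is not rejected})\le\frac{C}{\alpha\,\Gamma(\rho)^{1/2}},$$

*where $C$ depends only on $\epsilon$ and $L$.*

The proof is in Appendix C.

Let $\rho^*$ be the largest solution of

$$m\sqrt K\,d_N(\rho^*)=1. \tag{5}$$

Appendix A shows that $\Gamma(t)\le C(t/t')^{2\epsilon}\Gamma(t')$ for $t\le t'$. Hence, for $L\ge L_0$, **$\rho^*$ is the minimax separation rate** along every sequence $(K,m)$ with $N\to\infty$. If $\rho/\rho^*\to0$, no test has worst-case power asymptotically above its level. If $\rho/\rho^*\to\infty$, the worst-case power of our test tends to one.

### 2.3. Rates for Power Moduli

**Corollary 3.** *Let $\omega(t)=t^s$ with $0<s\le1$, and put $M=m\sqrt K$. If $N\ge M^{1+1/(2s)}$, then $\rho^*=M^{-1/(2s)}$. Otherwise, with constants depending on $s$,*

$$\rho^*\asymp\begin{cases}M^{-1/2}N^{-(1-s)/(2s+1)},&s>1/4,\\ \{MN\log(eM^3/N)\}^{-1/2},&s=1/4,\\ (MN)^{-1/(4s+1)},&s<1/4.\end{cases}$$

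The next result gives a benchmark for what is lost by not knowing the null density.

**Proposition 4.** *Let $\omega(t)=t^s$ with $0<s<1$, and let $f\in\mathcal F(\omega,L)$ be known. For $0<\rho\le1$ there is a test of $\mu=0$ against $\{\mu\in[-1,1]^K:\operatorname{sp}(\mu)\ge\rho\}$ whose error probabilities are at most $C/(N\rho^{2s})$, where $C$ depends only on $s$ and $L$.*

Both results are proved in Appendix D.

*Remarks.* (1) Since $M\le N$, the rate $N^{-1/(2s)}$ in Proposition 4 is smaller than $\rho^*$ by a power of $N$. Thus, for every $s<1$, not knowing the null density has a polynomial cost, however many populations are available.

(2) Formula (3) shows which bandwidths matter. For $s<1$, the ratio $d_N(t)/t^2$ has the order of the sum of $x^{2s-2}\min(1,Nx^{2s+1})$ over dyadic bandwidths $x\in[t,1]$. Take $K$ fixed and $t=\rho^*$.

- For $s>1/4$ the sum is dominated by $x\asymp m^{-1/(2s+1)}$, the bandwidth for estimating $f$.
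- For $s<1/4$ it is dominated by $x\asymp m^{-2/(4s+1)}$, the bandwidth for estimating $\int f^2$ [21]. This is the counterpart of the order $m^{-2/5}$ in [3].
- For $s=1/4$ all bandwidths between these two contribute equally, which explains the logarithm.

## 3. Examples

The normal, Cauchy and normal mixture densities considered in [3] satisfy (2) with $s=1$. Corollary 3 then gives the classical rate $K^{-1/4}m^{-1/2}$.

The uniform and exponential densities, and the generalized Pareto density of [3], have jumps and satisfy (2) with $s=1/2$. Without being told that a jump is present, the same test detects spreads of order $K^{-1/2}m^{-3/4}$.

Smaller values of $s$ describe densities that oscillate at all scales, such as those built in Appendix B. Table 1 lists the rates for the two extreme designs.

Table 1: Minimax separation rates for $\omega(t)=t^s$.

| Smoothness | $K$ fixed, $m\to\infty$ | $m$ fixed, $K\to\infty$ |
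|---|---|---|
| $1/2\le s\le1$ | $m^{-3/(4s+2)}$ | $K^{-1/(4s)}$ |
| $1/4<s<1/2$ | $m^{-3/(4s+2)}$ | $K^{-(5-2s)/(8s+4)}$ |
| $s=1/4$ | $m^{-1}(\log m)^{-1/2}$ | $K^{-3/4}(\log K)^{-1/2}$ |
| $0<s<1/4$ | $m^{-2/(4s+1)}$ | $K^{-3/(8s+2)}$ |

## 4. Discussion

In goodness-of-fit testing, adaptation to unknown smoothness costs an iterated logarithm [22]. No such cost appears here. Condition (2) is two-sided, so the pilot sample can estimate the information at each relevant bandwidth to within a constant factor.

The results have several limits. The rates are worst-case over $\mathcal F(\omega,L)$, and narrower families, such as uniform densities, can allow faster ones. The design is balanced. The spread ignores alternatives in which only a few populations differ, and we do not determine the boundary for those. Constants are not optimized, and we have not studied the test numerically.

Positive populations that differ only in scale are covered by taking logarithms, provided the density of the logarithm satisfies (2). Simultaneous differences in location and scale are not treated.

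## 5. Conclusion

For balanced samples from a bounded base density satisfying (2), equation (5) gives the order of the smallest detectable spread of locations. One kernel test with plug-in bandwidths attains it for every modulus and every number of populations, while keeping its level in finite samples.

## Appendices

### A. Preliminaries

Positive constants $c,C$ depend only on $\epsilon$ and $L$. In Appendix B they depend only on $\epsilon$, and in Appendix D they may also depend on $s$. Put

$$A_j=4^j\omega(2^{-j})^2,\qquad \lambda_j=A_j/b_j,\qquad w_j=\min(1,\lambda_j).$$

Then $A_0=1$ and

$$A_j\le A_{j+1}\le4^{1-\epsilon}A_j,\qquad \tfrac18\le\frac{\lambda_{j+1}}{\lambda_j}\le\tfrac12,\qquad \sum_{j>J}4^{-j}A_j\le C4^{-J}A_J. \tag{A.1}$$

Let $j_*$ be the first index with $\lambda_j<1$. Then $2^{-j_*}<h\le2^{1-j_*}$, $\lambda_{j_*}\ge1/8$ and $2^{j_*}\ge N^{1/3}$. Define

$$I_J=A_{\min(J,j_*)}+\sum_{j_*<j\le J}\lambda_jA_j,\qquad \Gamma_J=m\sqrt K\,4^{-J}I_J .$$

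Splitting the integral in (3) into dyadic pieces gives $\Gamma(t)\asymp\Gamma_J$ when $1/2\le2^Jt\le2$. We also have $0\le I_j-I_{j-1}\le8w_jA_j$ and $w_JA_J\le I_J$, and $w_j$ is nonincreasing. By (A.1), for $l\ge0$,

$$I_{J+l}\le C4^{(1-\epsilon)l}I_J,\qquad \Gamma_{J+l}\le C4^{-\epsilon l}\Gamma_J. \tag{A.2}$$

Let $\varphi$ be the characteristic function of $f$, and put $a_j=\int_{B_j}\xi^2|\varphi|^2$. Let $Z,Z'$ be independent with density $f$.

**Lemma A.1.** *If $f\in\mathcal F(\omega,L)$, then $P(|Z-Z'|<1/2)\ge c$ and, for all $J\ge0$,*

$$\sum_{j\le J}a_j\asymp A_J,\qquad \sum_{j\le J}\frac{a_j^2}{a_j+b_j}\asymp I_J.$$

*Proof.* Plancherel's identity gives $2\pi\|\Delta_tf\|_2^2=\int4\sin^2(t\xi/2)|\varphi|^2$. Taking $t=2^{-J}$ shows that $\sum_{j\le J}a_j\le CA_J$. Hence, by (A.1),

$$\int_{|\xi|>2^J}|\varphi|^2\le C4^{-J}A_J. \tag{A.3}$$

So far only the upper bound on $\|\Delta_tf\|_2$ has been used.

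The density of $Z-Z'$ at $t$ is $\|f\|_2^2-\frac12\|\Delta_tf\|_2^2$. For $|t|\le1$ this is at least $(2L)^{-2}-L^2|t|^{2\epsilon}$, which proves the probability bound. It follows that

$$\int_{-1}^1(1-|\xi|)|\varphi|^2\,d\xi=E\,\frac{4\sin^2\{(Z-Z')/2\}}{(Z-Z')^2}\ge c.$$

Since $|\varphi|\le1$, we get $a_0\ge c$.

For $J\ge r$, take $t=2^{r-J}$ in Plancherel's identity. By (2), (A.1) and (A.3),

$$c4^{\epsilon r}A_J\le4^r\sum_{j\le J}a_j+CA_J.$$

A fixed large $r$ gives $\sum_{j\le J}a_j\ge cA_J$. For $J<r$ this follows from $a_0\ge c$.

For the second sum, bound each term by $a_j$ when $j\le j_*$, and by $CA_j^2/b_j=C\lambda_jA_j$ otherwise. This gives the upper bound. For the lower bound, note that $w_j-w_{j+1}\ge w_j/2$ when $j\ge j_*$. Summation by parts yields

$$\sum_{j\le J}w_ja_j\ge c\Big\{w_JA_J+\sum_{j<J}(w_j-w_{j+1})A_j\Big\}\ge cI_J .$$

Also $\sum_{j\le J}w_j^2b_j\le CI_J$. Indeed, for $j<j_*$ the terms $b_j\le A_j$ grow geometrically, and for $j\ge j_*$ we have $w_j^2b_j=\lambda_jA_j$. Thus $\sum w_j^2(a_j+b_j)\le C\sum w_ja_j$, and the Cauchy–Schwarz inequality gives

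$$\sum_{j\le J}\frac{a_j^2}{a_j+b_j}\ge\frac{(\sum w_ja_j)^2}{\sum w_j^2(a_j+b_j)}\ge cI_J.\qquad\square$$

### B. Proof for Theorem 1

*Step 1: A prior for the base density.* Let $\chi$ be a compactly supported $C^2$ orthonormal wavelet, and put $\chi_{ji}(x)=2^{j/2}\chi(2^jx-i)$. We use the standard facts [23] that $\int\chi=0$ and

$$\sum_{j,i\in\mathbb Z}4^j\langle g,\chi_{ji}\rangle^2\asymp\|g'\|_2^2\qquad(g\in H^1(\mathbb R)). \tag{B.1}$$

Splitting a wavelet sum at $2^j|t|=1$ then gives

$$\Big\|\Delta_t\sum y_{ji}\chi_{ji}\Big\|_2^2\le C\sum y_{ji}^2\min(4^jt^2,1). \tag{B.2}$$

Let $q(x)=e^{-|x|}/2$ and $\tau_j^2=8^{-j}(A_j-A_{j-1})$, with $A_{-1}=0$. Define

$$f_\zeta=q+c_0\sum_{j\ge0}\ \sum_{0\le i<2^j}\tau_j\zeta_{ji}\chi_{ji}.$$

Here $\zeta_{ji}=1$ for $j\le j_*$, and the other $\zeta_{ji}$ are independent and uniform on $[-1,1]$. The series is supported in a fixed bounded interval. It converges absolutely and uniformly, because $\sum2^{j/2}\tau_j\le\sum\omega(2^{-j})\le C$. Choose $c_0$ so small that $q/2\le f_\zeta\le2q$ for all $\zeta$. Then $f_\zeta$ is a density.

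By (B.2) and (A.1), $\|\Delta_tf_\zeta\|_2\le C\omega(t)$. For the reverse inequality, let $\Omega$ be the event that $\sum_i\zeta_{ji}^2\ge2^j/6$ for every $j$. Chebyshev's inequality gives

$$P(\Omega^c)\le C2^{-j_*}\le CN^{-1/3}.$$

Write $f_\zeta=f_1+f_2$, where $f_1$ contains the frequencies $|\xi|\le2^J$. By (A.3), $\|f_2\|_2^2\le C4^{-J}A_J$. Since $f_\zeta\le2q$, its characteristic function has modulus at least $1/2$ on a fixed neighbourhood of zero, so $\|f_1'\|_2\ge c$. On $\Omega$, for $J\ge r$, (B.1) gives

$$cA_{J-r}\le\sum_{0\le j\le J-r}\sum_i4^j\langle f_\zeta-q,\chi_{ji}\rangle^2\le C\|f_1'-q'\|_2^2+C4^{-r}A_J.$$

By (A.1), a fixed large $r$ yields $\|f_1'\|_2^2\ge cA_J$. This also holds for $J<r$. For $2^{-J-1}<t\le2^{-J}$ we conclude that $\|\Delta_tf_\zeta\|_2\ge ct\|f_1'\|_2\ge c\omega(t)$.

By the triangle inequality, the increments of $\frac23f_\zeta+\frac13f_\zeta(\cdot-\delta)$ have norms between $1/3$ and $1$ times those of $f_\zeta$. Thus, on $\Omega$, both densities belong to $\mathcal F(\omega,L_0)$ for a suitable $L_0$.

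*Step 2: Interpolation.* From now on let $\delta=2^{-J}$ with $\rho\le\delta<2\rho$, and put $D=m4^{-J}I_J=\Gamma_J/\sqrt K$. We may assume $\Gamma_J\le1$. For $\theta\in[0,1]^K$ define

$$g_z=(1-\theta_{k(z)})f_\zeta+\theta_{k(z)}f_\zeta(\cdot-\delta),\qquad p_\theta(x)=E_\zeta\prod_{z=1}^Ng_z(x_z).$$

At $\theta^0=(1/3,\dots,1/3)$ this is a mixture of distributions satisfying $H_0$. At $\theta\in\{0,1\}^K$ it is a mixture of distributions with $\mu=\delta\theta$.

Let $\nu=(j,i)$ range over the random coordinates with $\tau_j>0$. Put $\tau_\nu=\tau_j$ and $\beta_\nu=\min(2^j\delta,1)$. Write

$$u=f_\zeta(\cdot-\delta)-f_\zeta=u_0+\sum_\nu\zeta_\nu u_\nu,\qquad v_{\nu z}=\frac{\partial g_z}{\partial\zeta_\nu}.$$

The functions $u_0,u_\nu,v_{\nu z}$ are nonrandom and integrate to zero. Let $\|g\|_q^2=\int g^2/q$, with the product weight for functions of several variables. By (B.2) and orthonormality,

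$$\Big\|\sum y_\nu u_\nu\Big\|_q^2\le C\sum y_\nu^2\tau_\nu^2\beta_\nu^2,\qquad \Big\|\sum y_\nu v_{\nu z}\Big\|_q^2\le C\sum y_\nu^2\tau_\nu^2. \tag{B.3}$$

The corresponding bounds hold for tensor products of these systems, since tensor products of bounded Hilbert space operators are bounded.

Put $U=\|u_0\|_q^2$ and $G=\sum_\nu\tau_\nu^4\beta_\nu^2$. Using $\|q(\cdot-\delta)-q\|_q\le C\delta$, (B.2) and (A.1), we obtain

$$\begin{aligned}mU&\le Cm4^{-J}A_{\min(J,j_*)}\le CD,\\ mNG&\le m\sum_{j>j_*}\lambda_jA_j\min(4^{-J},4^{-j})\le CD.\end{aligned} \tag{B.4}$$

*Step 3: Derivatives of the mixture.* Let $\partial_k=\partial/\partial\theta_k$. We claim that for all $\theta\in[0,1]^K$ and $y\in\mathbb R^K$,

$$\Big\|\sum_ky_k\partial_kp_\theta\Big\|_1^2\le C|y|^2D,\qquad \Big\|\sum_ky_k\partial_k^2p_\theta\Big\|_1^2\le C|y|^2\Big(D^2+\frac DK\Big). \tag{B.5}$$

We first record an orthogonality bound. Fix $\zeta$ and $r\le4$. For each ordered tuple $\mathbf z$ of $r$ distinct indices, let $Q_{\mathbf z}$ be a function of $(x_{z_1},\dots,x_{z_r})$ that integrates to zero in each variable. Then

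$$\Big\|\sum_{\mathbf z}Q_{\mathbf z}\prod_{z\notin\mathbf z}g_z\Big\|_1^2\le C\sum_{\mathbf z}\|Q_{\mathbf z}\|_q^2. \tag{B.6}$$

Indeed, under $\prod_zg_z$ the variables $Q_{\mathbf z}/\prod_{z\in\mathbf z}g_z$ are orthogonal whenever their index sets differ. Each set has at most $24$ orderings, and $g_z\ge cq$. The Cauchy–Schwarz inequality gives (B.6).

Next, integration by parts in a uniform coordinate gives, for smooth $F$,

$$E[\zeta_\nu F]=E\Big[\frac{1-\zeta_\nu^2}2\,\partial_\nu F\Big],\qquad E\big[(\zeta_\nu^2-\tfrac13)F\big]=E\Big[\frac{(1-\zeta_\nu^2)^2}{12}\,\partial_\nu^2F\Big],$$

where $\partial_\nu=\partial/\partial\zeta_\nu$. Hence there are functions $\kappa_\nu,\kappa_{\nu\nu'}$ of $\zeta$, bounded by one, such that

$$E[\zeta_\nu F]=E[\kappa_\nu\partial_\nu F],\qquad E[\zeta_\nu\zeta_{\nu'}F]=\tfrac13 1_{\{\nu=\nu'\}}EF+E[\kappa_{\nu\nu'}\partial_\nu\partial_{\nu'}F]. \tag{B.7}$$

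The derivative $\partial_k$ replaces one factor $g_{z_1}$ of population $k$ by $u$. Expand $u$ and apply (B.7), with $F$ the product of the remaining factors. Absolute convergence permits doing this term by term. Thus $\sum y_k\partial_kp_\theta$ is the $\zeta$-expectation of sums of the form in (B.6), whose kernels are $y_{k(z_1)}$ times

$$u_0,\qquad \sum_\nu\kappa_\nu\,u_\nu\otimes v_{\nu z_2}.$$

By (B.3), these have squared norms at most $U$ and $CG$. For each $k$ there are at most $m$ and $mN$ tuples, respectively. The first bound in (B.5) now follows from (B.4).

The derivative $\partial_k^2$ replaces two distinct factors $g_{z_1},g_{z_2}$ of population $k$ by $u\otimes u$. Every remaining factor is affine in $\zeta$, so the two derivatives in (B.7) must fall on distinct factors. We obtain $y_{k(z_1)}$ times the following kernels.

| Kernel | Squared norm, at most | Tuples per $k$, at most |
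|---|---|---|
| $u_0\otimes u_0$ | $U^2$ | $m^2$ |
| $\frac13\sum_\nu u_\nu\otimes u_\nu$ | $CG$ | $m^2$ |
| $2u_0\otimes\sum_\nu\kappa_\nu u_\nu\otimes v_{\nu z_3}$ | $CUG$ | $m^2N$ |
| $\sum_{\nu,\nu'}\kappa_{\nu\nu'}u_\nu\otimes u_{\nu'}\otimes v_{\nu z_3}\otimes v_{\nu'z_4}$ | $CG^2$ | $m^2N^2$ |

By (B.4), the second row contributes at most $C|y|^2D/K$ to the right side of (B.6). Each other row contributes at most $C|y|^2D^2$. This proves (B.5).

*Step 4: Few populations.* Suppose $K\le1/\Gamma_J$. Let $\theta^1\in\{0,1\}^K$ have $\lfloor K/2\rfloor$ ones, so that $\operatorname{sp}(\delta\theta^1)=\delta\ge\rho$. Integrating the first bound in (B.5) along the segment from $\theta^0$ to $\theta^1$ gives

$$\|p_{\theta^1}-p_{\theta^0}\|_1\le C\sqrt{KD}\le C\Gamma_J^{1/4}.$$

*Step 5: Many populations.* Suppose $K>1/\Gamma_J$. Let $\theta_k(t)$ be independent Brownian motions started at $1/3$ and stopped at their exit times $t_k$ from $(0,1)$. For fixed $x$, $p_\theta(x)$ is a polynomial in $\theta$. Itô's formula gives

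$$Ep_{\theta(\infty)}-p_{\theta^0}=\frac12\int_0^\infty E\sum_k1_{\{t<t_k\}}\,\partial_k^2p_{\theta(t)}\,dt.$$

Apply the second bound in (B.5) with $y_k=1_{\{t<t_k\}}$. Since $P(t_1>t)$ decays exponentially,

$$\|Ep_{\theta(\infty)}-p_{\theta^0}\|_1\le C\sqrt{KD^2+D}\int_0^\infty P(t_1>t)^{1/2}\,dt\le C\Gamma_J^{1/2}.$$

The coordinates of $\theta(\infty)$ are independent Bernoulli variables with mean $1/3$. Their sum lies strictly between $K/4$ and $3K/4$ except with probability at most $C/K\le C\Gamma_J$. When it does, $\operatorname{sp}(\delta\theta(\infty))=\delta$.

In both cases, the null mixture and the alternative mixture are within $C\Gamma_J^{1/4}$ in $L^1$. Their priors put mass at most $P(\Omega^c)+C\Gamma_J$ outside the respective hypotheses. Integrating $\Psi$ against the two mixtures proves the theorem. $\square$

### C. Proof for Theorem 2

*Step 1: Level.* Since $\psi$ is odd, the scores in each part sum to zero. Condition on $\mathcal P_0$, $\mathcal P_1$ and the unordered values in $\mathcal P_2$. Under $H_0$, the inner product $\langle S^{(1)},S^{(2)}\rangle$ is then a linear permutation statistic with mean zero and variance $|S^{(1)}|^2\hat v/n$. By Chebyshev's inequality, the rejection probability is at most $\alpha/2+\sum_{i\ge1}\alpha2^{-i-1}=\alpha$.

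*Step 2: Power for a fixed kernel.* Suppose that, for any two distinct observations $X,X'$,

$$E\big[E\{\psi(X-X')\mid X\}^2\big]\le V,\qquad E\psi(X-X')^2\le N_0V. \tag{C.1}$$

Put $g(x)=E\psi(x+Z-Z')$ and $\bar g(x)=K^{-1}\sum_lg(x-\mu_l)$. Since $g(0)=\psi(0)=0$, both $S^{(1)}$ and $S^{(2)}$ have mean $\bar S=(\bar g(\mu_k))_{k\le K}$. We claim that for $0<\alpha'\le1$,

$$P\{T(\psi)\le\alpha'^{-1/2}\}\le\frac{C\sqrt K\,V}{\alpha' n|\bar S|^2}. \tag{C.2}$$

For $y\in\mathbb R^K$,

$$\langle y,S^{(r)}\rangle=\frac1{nN_0}\sum_{z<z'\in\mathcal P_r}(y_{k(z)}-y_{k(z')})\,\psi(X_z-X_{z'}).$$

In the Hoeffding decomposition of this sum, the first-order term of $X_z$ has $L^2$ norm at most $\sqrt V(|y_{k(z)}|+|y|/\sqrt K)/n$. The first-order terms therefore have total variance at most $4V|y|^2/n$. The second-order terms contribute at most $V|y|^2/n$. Hence the covariance matrix of $S^{(r)}$ has operator norm at most $\sigma^2=5V/n$.

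Conditioning on $X_z$ gives $ER_z^2\le2V$, so $E\hat v\le4V$. By independence of the two parts,

$$\operatorname{Var}\langle S^{(1)},S^{(2)}\rangle\le K\sigma^4+2\sigma^2|\bar S|^2,\qquad E\big[|S^{(1)}|^2\hat v/n\big]\le K\sigma^4+\sigma^2|\bar S|^2.$$

We have $T(\psi)>\alpha'^{-1/2}$ if the inner product exceeds $|\bar S|^2/2$ and $|S^{(1)}|^2\hat v/n\le\alpha'|\bar S|^4/4$. Put $Y=|\bar S|^2/\sigma^2$. By Chebyshev's and Markov's inequalities, one of these conditions fails with probability at most $C(K/Y^2+1/Y)/\alpha'$. This proves (C.2) when $Y\ge\sqrt K$, and otherwise (C.2) is trivial.

*Step 3: The scale of the alternative.* Fix $(f,\mu)$ in $H_1(\rho)$. We may assume $\Gamma(\rho)\ge1$. We may also assume $N_0\ge15$, since otherwise $\Gamma(\rho)\le C$ and the bound is trivial.

Choose $J_0$ with $2^{-J_0}<\rho\le2^{1-J_0}$. Let $\pi_j$ be the smallest fraction of the $\mu_k$ left outside by a closed interval of length $2^{-j}$. Put $\eta_j=2^{-\epsilon(J_0-j)}/4$. Then $\pi_{J_0}>\eta_{J_0}$, and (A.2) gives

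$$\eta_j^2\Gamma_j\ge c\,\Gamma(\rho)\qquad(0\le j\le J_0). \tag{C.3}$$

Suppose first that $\pi_0>\eta_0$. Take $\psi=\operatorname{sign}$ and $V=1$. Then $g$ is odd and nondecreasing, and $g(1/2)\ge c$ by Lemma A.1. Let $x_0$ be a median of the $\mu_k$. By symmetry we may assume that $\mathcal K=\{k:\mu_k>x_0+1/2\}$ has at least $\eta_0K/2$ elements. Pairs within $\mathcal K$ cancel, so

$$\sum_{k\in\mathcal K}\bar S_k=\frac1K\sum_{k\in\mathcal K,\ l\notin\mathcal K}g(\mu_k-\mu_l)\ge\tfrac12|\mathcal K|\,g(1/2).$$

Thus $|\bar S|^2\ge c\eta_0K$. By (C.2), the probability of not rejecting is at most $C/(\alpha\eta_0\Gamma_0)$. By (C.3), this suffices.

In the remaining case, let $J$ be the largest index below $J_0$ with $\pi_J\le\eta_J$. Some interval $\mathcal I$ of length $2^{-J}$ contains a fraction at least $1-\eta_J\ge3/4$ of the $\mu_k$. Since $\pi_{J+1}>2^\epsilon\eta_J$, any interval of half that length misses at least $(2^\epsilon-1)\eta_JK$ of the points in $\mathcal I$. Therefore

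$$\sum_{\mu_k\in\mathcal I}(\mu_k-x_0)^2\ge c\eta_JK4^{-J}\qquad\text{for every }x_0. \tag{C.4}$$

*Step 4: The pilot estimates.* Put $e(\xi)=K^{-1}\sum_k\exp(\mathrm i\xi\mu_k)$. For $|\xi|\le2^J$, centring at the midpoint of $\mathcal I$ shows that $|e(\xi)|\ge\frac34\cos\frac12-\frac14\ge\frac25$. Hence, for $j\le J$,

$$\bar a_j:=E\tilde a_j=\int_{B_j}\xi^2|\varphi|^2\,\frac{N_0|e(\xi)|^2-1}{N_0-1}\,d\xi\in[a_j/10,\ a_j].$$

The Hoeffding decomposition, Plancherel's identity and $f\le L$ give

$$\operatorname{Var}\tilde a_j\le\frac CN\int_{B_j}\xi^4|\varphi|^2+\frac C{N^2}\int_{B_j}\xi^4\le\frac{C4^j}N(a_j+b_j).$$

For $l\le J$ define

$$\bar I_l=\sum_{j\le l}\frac{\bar a_j^2}{\bar a_j+b_j},\qquad \mathcal E_l=\sum_{j\le l}\frac{(\hat a_j-\bar a_j)^2}{\bar a_j+b_j}.$$

Then $\bar I_l\asymp I_l$ by Lemma A.1, and $E\mathcal E_l\le C4^l/N\le CI_l/\Gamma_l$. Let $\Omega'$ be the event that $\mathcal E_l\le\bar I_l/4$ for all $l\le J$. By Markov's inequality and (A.2),

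$$P(\Omega'^c)\le C\sum_{l\le J}\Gamma_l^{-1}\le C/\Gamma(\rho).$$

The functions $a/\sqrt{a+b}$ and $a/(a+b)$ are increasing and concave in $a\ge0$, and they vanish at zero. Their chords through $\bar a$ therefore have slopes at most $(\bar a+b)^{-1/2}$ and $(\bar a+b)^{-1}$, respectively. With $\bar w_j=\bar a_j/(\bar a_j+b_j)$, this yields

$$\Big|\Big(\sum_{j\le l}\hat w_j\hat a_j\Big)^{1/2}-\bar I_l^{1/2}\Big|\le\mathcal E_l^{1/2},\qquad \sum_{j\le l}(\hat w_j-\bar w_j)^2(\bar a_j+b_j)\le\mathcal E_l.$$

Note that $\sum_{j\le l}\bar w_j\bar a_j=\sum_{j\le l}\bar w_j^2(\bar a_j+b_j)=\bar I_l$. The Cauchy–Schwarz and triangle inequalities now show that on $\Omega'$, for all $l\le J$,

$$\hat\Gamma_l\asymp\Gamma_l,\qquad W_l:=\sum_{j\le l}\hat w_ja_j\ge cI_l,\qquad \sum_{j\le l}\hat w_j^2(a_j+b_j)\le CI_l. \tag{C.5}$$

Let $C_1$ be the upper constant in the first relation, and let $i\ge1$ be least with $4^i>C_1\Gamma_J$. Then $4^i\asymp\Gamma_J$. On $\Omega'$, the index $l=\hat J_i$ satisfies $l\le J$ and $\Gamma_l\le C\Gamma_J$. By (A.2), $J-l\le C$, and so $I_l\asymp I_J$.

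*Step 5: Power of the selected kernel.* Condition on $\mathcal P_0$, assume $\Omega'$, and take $\psi=\psi_l$. By Plancherel's identity, $f\le L$ and (C.5), condition (C.1) holds with $V=CI_J$. Moreover,

$$g'(x)=\sum_{j\le l}\hat w_j\int_{B_j}\xi^2\cos(\xi x)|\varphi(\xi)|^2\,d\xi.$$

Thus $|g'|\le W_l$ everywhere, and $g'(x)\ge W_l\cos1$ for $|x|\le2^{-J}$. On $\mathcal I$ it follows that

$$\bar g'\ge\left(\tfrac34\cos1-\tfrac14\right)W_l\ge W_l/7.$$

If $x_0$ minimizes $|\bar g|$ on $\mathcal I$, then $|\bar g(x)|\ge W_l|x-x_0|/7$ there. By (C.4) and (C.5),

$$|\bar S|^2\ge c\eta_JK4^{-J}I_J^2.$$

Apply (C.2) with $\alpha'=\alpha2^{-i-1}$. By (C.3), the conditional probability of not rejecting is at most

$$\frac{C2^i}{\alpha\eta_J\Gamma_J}\le\frac C{\alpha\eta_J\Gamma_J^{1/2}}\le\frac C{\alpha\Gamma(\rho)^{1/2}}.$$

Adding $P(\Omega'^c)$ completes the proof. $\square$

### D. Proofs for Corollary 3 and Proposition 4

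*Corollary 3.* Here $h=N^{-1/(2s+1)}$. If $Mh^{2s}\le1$, that is, $N\ge M^{1+1/(2s)}$, then the first line of (3) gives $\rho^*=M^{-1/(2s)}$. Otherwise $\rho^*<h$. For $t<h$,

$$d_N(t)=Nt^2\Big\{h^{4s-1}+\int_t^hx^{4s-2}\,dx\Big\}.$$

This has order $t^2h^{2s-2}$ for $s>1/4$, order $Nt^2\log(eh/t)$ for $s=1/4$, and order $Nt^{4s+1}$ for $s<1/4$. Solving $Md_N(t)=1$ gives the result. $\square$

*Proposition 4.* Let $\mathcal V$ be the convex set of probability measures $\Pi$ on $[-1,1]$ with $\Pi\{|x|\ge\rho/2\}\ge1/4$. Under the alternative, the empirical distribution of the $\mu_k$ belongs to $\mathcal V$.

Choose $J$ with $2^{-J}<\rho\le2^{1-J}$. For each $\Pi\in\mathcal V$, some shell $\{2^{-j-1}<|x|\le2^{-j}\}$ with $0\le j\le J$ has mass $p\ge c2^{-s(J-j)}$. The characteristic function $\hat\Pi$ then satisfies $\operatorname{Re}\{1-\hat\Pi(\xi)\}\ge cp4^{-j}\xi^2$ for $|\xi|\le2^j$.

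Since $A_j=4^{(1-s)j}$ grows geometrically, Lemma A.1 gives $\sum_{j-r<l\le j}a_l\ge cA_j$ for a fixed $r$ and all $j\ge r$. Hence $\int_{|\xi|\le2^j}\xi^4|\varphi|^2\ge c4^jA_j$. For $j<r$ the same bound follows from $\int_{-1}^1\xi^4|\varphi|^2\ge a_0^2/2$. Therefore

$$\|f*\Pi-f\|_2^2\ge cp^24^{-j}A_j\ge c\rho^{2s}.$$

Let $g_0$ be the element of least norm in the $L^2$ closure of the convex set $\{f*\Pi-f:\Pi\in\mathcal V\}$. Then $\langle g_0,f*\Pi-f\rangle\ge\|g_0\|_2^2\ge c\rho^{2s}$ for all $\Pi\in\mathcal V$. Under any alternative, the mean of $N^{-1}\sum_zg_0(X_z)$ therefore exceeds its null mean by at least $\|g_0\|_2^2$. Under both hypotheses its variance is at most $L\|g_0\|_2^2/N$. Reject when it exceeds the null mean by $\|g_0\|_2^2/2$, and apply Chebyshev's inequality. $\square$
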